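# Radius-Free Communication Bounds for Distributed Optimization on Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many communication rounds are needed to minimize an average of Lipschitz, geodesically convex functions of an $N\times N$ positive definite matrix. Each function is known to one of the $n$ nodes of a network of diameter $\Delta$, and local computation is unrestricted. Known bounds for relative accuracy $\epsilon$ either grow with the radius of the domain or are of order $\epsilon^{-2}$. We show that $O(\Delta N/\epsilon)$ rounds suffice on every matrix interval $e^{-R}I\preceq X\preceq e^{R}I$ with $R\ge1$. The number of matrices per message is exponential in $N^2$ but independent of $R$. With one matrix per message, $\Delta\,\mathrm{poly}(n,N)\,\epsilon^{-1}\log^2(1/\epsilon)$ rounds suffice. Conversely, for $N\ge4$, $\epsilon\le c/N$ and large $R$, every randomized algorithm whose messages have length subexponential in $R$ needs $\Omega(\Delta N/\epsilon)$ rounds. The upper bounds extend, with constants depending on the space, to every symmetric space of noncompact type.

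**Key words.** Distributed optimization, geodesic convexity, positive definite matrices, communication complexity.

## 1 Introduction

Many estimation problems with a matrix parameter are convex along the geodesics of the manifold $\mathcal P_N$ of $N\times N$ positive definite matrices. Matrix means, matrix medians and robust covariance estimation are examples. When the data are spread over a network, the scarce resource is usually communication, since a node can afford a great deal of computation between two messages.

In Euclidean space this computation pays off. Minimizing a Lipschitz convex function in high dimension takes order $\epsilon^{-2}$ subgradient evaluations, but only order $\epsilon^{-1}$ communication rounds [1]. Shah [2] proposed a program of distributed optimization on Riemannian manifolds and identified curvature as its main difficulty. His bound contains a constant that grows with the radius of the domain, measured in units of curvature. We ask how much communication curvature really costs on $\mathcal P_N$.

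Formally, the problem is

$$
\text{minimize}\quad f(X):=\frac1n\sum_{i=1}^n f^i(X)\qquad\text{subject to}\quad X\in\mathcal X. \tag{1}
$$

Here $\mathcal X\subset\mathcal P_N$ is compact and geodesically convex. The function $f^i$ is known only to node $i$. It is geodesically convex and $L_i$-Lipschitz on $\mathcal X$, and $n^{-1}\sum_iL_i\le L$. If $D$ is the Riemannian diameter of $\mathcal X$, an *$\epsilon$-solution* is a point $X\in\mathcal X$ with $f(X)-\min_{\mathcal X}f\le\epsilon LD$. Our main domain is the matrix interval

$$
\mathcal X_R=\{X:\ e^{-R}I\preceq X\preceq e^RI\},\qquad D=2R\sqrt N .
$$

*Overview of the present work:* On a network of diameter $\Delta$, we prove the following for $\epsilon\le1/2$.

- For every $R\ge1$, an $\epsilon$-solution on $\mathcal X_R$ can be found in $O(\Delta N/\epsilon)$ rounds, with $n(N/\epsilon)^{O(N^2)}$ matrices per message. With one matrix per message, $\Delta\,\mathrm{poly}(n,N)\,\epsilon^{-1}\log^2(1/\epsilon)$ rounds suffice (Theorem 5).
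- If $N\ge4$, $\epsilon\le c/N$, messages have $M$ bits and $R\ge C(N/\epsilon)^8\log(nM)$, then $\Omega(\Delta N/\epsilon)$ rounds are necessary on every connected network (Theorem 10). No oracle or span assumption is imposed.

Thus, with long messages, the worst case over $R$ is $\Theta(\Delta N/\epsilon)$ in this range of $N$ and $\epsilon$. In a Euclidean space of fixed dimension, cutting planes need only $O(\Delta\log(1/\epsilon))$ rounds. For fixed $N\ge4$, curvature therefore raises the cost from $\log(1/\epsilon)$ to $1/\epsilon$, and no further. These results concern communication only. We do not claim that the local computations are efficient.

The algorithm has to overcome two obstacles.

(i) A subgradient is attached to one tangent space, and the lower bound it provides is not convex. We replace subgradients by Busemann functions, which are convex and can be added without parallel transport. A general convex function is not supported by Busemann functions. Our main observation (Lemma 2) is that it becomes so, on large balls and up to an exponentially small error, once the consensus constraint is relaxed to a suitable majorization constraint.

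(ii) Balls have exponentially large volume, so a node cannot tabulate its function on one. We show that the number of Busemann functions needed to describe the relaxed function does not depend on the radius (Lemma 3).

*Relevant Literature:* Intrinsic consensus was studied in [3], and [2] combined it with gradient tracking by parallel transport. We use none of the estimates of [2]. For nonsmooth convex objectives, [4] obtains order $\epsilon^{-2}$ rounds, with constants that depend on curvature and diameter. Smooth objectives are treated in [5], again with geometric constants. Proximal splitting [6] needs no lower curvature bound, but the guarantees known for methods of this type are of order $\epsilon^{-2}$; see the comparison in [4]. The centerpoint method [7] is logarithmic in $1/\epsilon$ but linear in the radius. To our knowledge, no earlier bound for (1) is both independent of the radius and $o(\epsilon^{-2})$.

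In hyperbolic space, the number of first-order queries must grow with the radius [8, 9, 10]. These results do not constrain a node that knows its whole function. Euclidean lower bounds on the number of rounds, under structural assumptions on the algorithm, appear in [1, 11].

Curvature-free rates for functions supported by Busemann functions were obtained in [12, 13], and over networks in [14]. Those works assume this property, whereas we derive a local version of it from geodesic convexity alone.

Several of our tools are borrowed. Polyhedral Finsler geometry of symmetric spaces is developed in [15]. Lemma 3 uses barycentric spanners [16]. Lemma 4 uses Clarkson's reweighting [17], which has been applied to distributed linear programming [18]. Lemma 7 is the standard round elimination argument [19]. Convex hulls in higher rank can be unexpectedly large [20], which is why Lemma 8 requires care.

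Section 2 collects background, Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 proves the lower bound, with two proofs deferred to the appendices.

*Some Notation:* Superscripts index nodes, and $[b]=\{1,\dots,b\}$. The letters $c,C$ and the symbols $O,\Omega$ denote or hide absolute constants unless stated otherwise. For a finite family $\Phi$ of functions, $\max\Phi$ is their pointwise maximum. Convex always means geodesically convex.

## 2 Additional Background

We refer to [21] for the geometry of $\mathcal P_N$ and to [22] for convex analysis on manifolds.

### 2.1 Basic Definitions

**(i) The manifold.** With the metric $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$, the space $\mathcal P_N$ is a Hadamard manifold. Inversion and the congruences $X\mapsto GXG^T$ are isometries. The geodesics are the curves $t\mapsto Ge^{t\operatorname{diag}v}G^T$. Nonpositive curvature gives

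$$
d^2(X,Y)\ge d^2(X,Z)-2\langle \mathrm{Exp}_Z^{-1}X,\mathrm{Exp}_Z^{-1}Y\rangle+d^2(Z,Y). \tag{2}
$$

**(ii) The vector distance.** Let $\sigma_1(X,Y)\ge\dots\ge\sigma_N(X,Y)$ be the logarithms of the eigenvalues of $X^{-1}Y$, and put $s_j=\sigma_1+\dots+\sigma_j$. The Riemannian distance is $d=\|\sigma\|_2$ and the Thompson distance is $d_\infty=\|\sigma\|_\infty$. Thus $d_\infty\le d\le\sqrt N\,d_\infty$. We write $B(X,r)$ for the closed $d_\infty$-ball, so that $\mathcal X_R=B(I,R)$.

By the minimax principle, each $\sigma_k$ is $1$-Lipschitz for $d_\infty$ in each argument. By interlacing, passing to a principal submatrix does not increase $d$.

Each $s_j$ is jointly convex on $\mathcal P_N\times\mathcal P_N$, and $s_N$ is affine. Indeed, $s_1(X,Y)\le a$ means $Y\preceq e^aX$. The geodesic midpoint is monotone, and homogeneous of degree $1/2$, in each endpoint, which gives the case $j=1$. The general case follows by taking $j$-th exterior powers. Hence $d_\infty$, like $d$, is jointly convex.

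**(iii) Busemann functions.** For an invertible matrix $V$, let $V_j$ consist of its first $j$ columns. We use the functions

$$
\varphi(Y)=\varphi_0+\sum_{j=1}^N y_j\log\det(V_j^TY^{-1}V_j),\qquad y_1,\dots,y_{N-1}\ge0 . \tag{3}
$$

Up to scaling and additive constants, these are the Busemann functions of $\mathcal P_N$. By the Cauchy–Binet formula, each determinant is a nonnegative combination of exponentials along a geodesic. So the $j$-th logarithm is convex, and it is affine for $j=N$. It is also $j$-Lipschitz for $d_\infty$. The same facts hold with $Y$ in place of $Y^{-1}$.

**(iv) Subgradients.** For a finite convex function $F$, the set $\partial F(X)$ consists of the vectors $g$ such that $F(Y)\ge F(X)+\langle g,\mathrm{Exp}_X^{-1}Y\rangle$ for all $Y$. It is nonempty, and it is additive in $F$. For a finite maximum of smooth convex functions, it is the convex hull of the active gradients. If $X$ minimizes $F$ on a closed convex set $K$, then some $g\in\partial F(X)$ satisfies $\langle g,\mathrm{Exp}_X^{-1}Y\rangle\ge0$ for all $Y\in K$.

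### 2.2 The Communication Model

The network is a connected undirected graph with $n\ge2$ nodes. All nodes know the graph, $\mathcal X$, $L$ and $\epsilon$. In one round, each node performs arbitrary computations and sends at most $M$ bits to each neighbour. At the end, every node must output an $\epsilon$-solution.

Writing down a point of $\mathcal X_R$ to precision $(\epsilon/N)^{O(1)}$ takes $O(N^2(R+\log(N/\epsilon)))$ bits. We call a message of this length *one matrix*.

## 3 A Distributed Optimization Algorithm on Positive Definite Matrices

Let $N\ge2$, $R\ge1$, $0<\epsilon\le1/2$ and $\mathcal X\subset\mathcal X_R$. Until Theorem 5, we assume that every $f^i$ is convex and $1$-Lipschitz for $d_\infty$ on all of $\mathcal P_N$. The proof of that theorem reduces (1) to this case.

For $\delta>0$, put $a_j=\delta j(N-j)/2$ for $0\le j\le N$, and define

$$
\mathcal U(X)=\{Z:\ s_j(X,Z)\le a_j\text{ for }j<N,\ \ s_N(X,Z)=0\},\qquad
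f^i_\delta(X)=\min_{Z\in\mathcal U(X)}f^i(Z). \tag{4}
$$

Thus node $i$ may use a private point $Z$ in place of the common point $X$, provided that $\sigma(X,Z)$ is majorized by a centered arithmetic progression with spacing $\delta$.

Fix $q=\lceil(N/\epsilon)^{C_0}\rceil$, where $C_0$ is a large absolute constant. The algorithm has three steps.

(S1) Each node relaxes its function according to (4). This step is skipped when $\delta$ is so small that the balls involved can be tabulated.

(S2) Each node describes its function on a ball around the current point by the finite family $\Phi^i$ of Lemma 3.

(S3) The nodes use these families to minimize the average over the ball, as in Lemma 4.

> **Algorithm 1**
>
> **Initial Conditions:** a common point $X\in\mathcal X$.
>
> **For** $\gamma=R,\,R/2,\,R/4,\dots$, ending with the first $\gamma\le\epsilon R$, **do:**
>
> Set $\delta=\gamma/(2N)$ and $r=\max\{1,\delta/16\}$.
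>
> (S1) **[Relaxed Consensus Step]** Set $F^i=f^i_\delta$ if $\delta\ge40\log q$, and $F^i=f^i$ otherwise. Let $F=n^{-1}\sum_iF^i$.
>
> Repeat (S2) and (S3) a total of $\lceil4R/r\rceil$ times.
>
> (S2) **[Model Step]** Node $i$ constructs $\Phi^i$ on $B(X,r)$.
>
> (S3) **[Descent Step]** With $K=\mathcal X\cap B(X,r)$, agree on $X^+\in K$ such that $F(X^+)\le\min_KF+\epsilon r/16$. Set $X\leftarrow X^+$.
>
> **Output** $X$.

The point $X^+$ is taken from a fixed $(1/q)$-net $K_0\subset K$ for $d_\infty$. All nodes know this net. Counting matrix entries in the frame where $X=I$ shows that we may take $\log|K_0|=O(N^2(r+\log q))$. So $X^+$ can be broadcast exactly, by its index.

## 4 Convergence Analysis

### 4.1 Relaxed Consensus

In this subsection, $f$ is any convex function on $\mathcal P_N$ that is $1$-Lipschitz for $d_\infty$.

**Lemma 1.** *The function $f_\delta$ is convex and $1$-Lipschitz for $d_\infty$. Moreover $f-a_1\le f_\delta\le f$, where $a_1<N\delta/2$.*

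*Proof.* The set $\{(X,Z):Z\in\mathcal U(X)\}$ is convex, so $f_\delta$ is convex. If $Z\in\mathcal U(X)$, then $\sigma_1\le a_1$ and $\sigma_N=-s_{N-1}\ge-a_1$. Hence $d_\infty(X,Z)\le a_1$. Since also $X\in\mathcal U(X)$, the two inequalities follow.

Along a complete geodesic of unit $d_\infty$-speed, $f_\delta$ is convex and within a constant of a $1$-Lipschitz function. Its slopes therefore lie in $[-1,1]$. ∎

The next lemma is the main geometric fact.

**Lemma 2.** *Suppose that $\omega:=N^2e^{-\delta/4}\le1/10$. For every $X$ there is a function $\varphi$ of the form (3), with $VV^T=X$, $\sum_{j<N}y_j\le1$ and $|y_N|\le1$, such that*

$$
\varphi(X)=f_\delta(X),\qquad \varphi\le f_\delta+204N\omega\quad\text{on }B(X,\delta/8).
$$

*Proof.* Let $Z$ attain the minimum in (4). After a congruence by a matrix $V^{-1}$, we may assume that $X=I$ and $Z=\operatorname{diag}(e^{\sigma_1},\dots,e^{\sigma_N})$.

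*Step 1: multipliers.* For $t\in\mathbb R^N$, consider the minimum of $f(Z')$ subject to $s_j(I,Z')\le a_j+t_j$ for $j<N$ and $s_N(I,Z')=t_N$. This is a convex function of $t$. It is finite near $0$ and nonincreasing in $t_1,\dots,t_{N-1}$. Let $-y$ be a subgradient at $0$, and put

$$
\mathcal L(Y,Z')=f(Z')+\sum_{j=1}^Ny_j\big(s_j(Y,Z')-a_j\big).
$$

Then $y_j\ge0$ for $j<N$, and

$$
\mathcal L(I,Z')\ge f_\delta(I)\qquad\text{for all }Z'. \tag{5}
$$

We test (5) at three points.

- At $Z'=Z$, equality must hold, and $s_j(I,Z)=a_j$ whenever $y_j\ne0$.
- At $Z'=I$, we get $\sum_{j<N}y_ja_j\le a_1$. Hence $\sum_{j<N}y_j\le1$.
- At $Z'=e^{\pm1}Z$, we get $|\sum_jjy_j|\le1$. Hence $|y_N|\le1$.

If $j<N$ and $y_j>0$, then constraint $j$ is active and its neighbours are satisfied. This forces a spectral gap:

$$
\sigma_j-\sigma_{j+1}=2s_j-s_{j-1}-s_{j+1}\ge2a_j-a_{j-1}-a_{j+1}=\delta. \tag{6}
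$$

*Step 2: separation of variables.* Let $m_j(A)$ be the logarithm of the leading $j\times j$ principal minor of $A$. Take $Y,W\in B(I,\delta/8)$ and put $Z'=Z^{1/2}WZ^{1/2}$. We claim that whenever $y_j\neq0$,

$$
\big|s_j(Y,Z')-a_j-m_j(Y^{-1})-m_j(W)\big|\le6\omega. \tag{7}
$$

For $j=N$ the left side vanishes, so let $j<N$. By Cauchy–Binet, the $j$-th elementary symmetric function of the eigenvalues of $Y^{-1}Z'$ is

$$
\Sigma_j=\sum_{|J|=|J'|=j}\det(Y^{-1})_{J,J'}\;e^{(\sigma_J+\sigma_{J'})/2}\;\det W_{J',J},
\qquad \sigma_J:=\sum_{l\in J}\sigma_l .
$$

The term $J=J'=[j]$ equals $\Sigma^*:=\exp(a_j+m_j(Y^{-1})+m_j(W))$.

Put $k(J)=|J\setminus[j]|$. At most $N^{2k}$ sets have $k(J)=k$, and (6) gives $\sigma_J\le a_j-k(J)\delta$.

Let $A\in B(I,\delta/8)$. Adding one index to a principal minor of $A$ multiplies it by a Schur complement, which lies in $[e^{-\delta/8},e^{\delta/8}]$. Hence $\det A_{J,J}\le e^{m_j(A)+k(J)\delta/4}$. Since the exterior power of $A$ is positive definite, we also have $|\det A_{J,J'}|^2\le\det A_{J,J}\det A_{J',J'}$.

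Apply these bounds to $Y^{-1}$ and to $W$. The $(J,J')$ term then has absolute value at most $\Sigma^*e^{-(k(J)+k(J'))\delta/4}$. Therefore

$$
|\Sigma_j/\Sigma^*-1|\le(1-\omega)^{-2}-1\le3\omega,\qquad\text{so}\qquad|\log(\Sigma_j/\Sigma^*)|\le4\omega .
$$

Each $\sigma_l(Y,Z')$ is within $\delta/4$ of $\sigma_l$. So $\sigma(Y,Z')$ has a gap of at least $\delta/2$ at position $j$. Counting subsets as before gives

$$
1\le\Sigma_je^{-s_j(Y,Z')}\le(1-\omega)^{-1}\le e^{2\omega}.
$$

This proves (7).

*Step 3: conclusion.* Put $\varphi(Y)=f_\delta(I)+\sum_jy_jm_j(Y^{-1})$, and fix $Y\in B(I,\delta/8)$. Use (7) at $Y$ and at $I$, together with (5). For every $Z'\in B(Z,\delta/8)$ we obtain

$$
\mathcal L(Y,Z')\ge\varphi(Y)-12\omega,\qquad|\mathcal L(Y,Z)-\varphi(Y)|\le12\omega .
$$

Now let $Z''\in\mathcal U(Y)$. Then $d_\infty(Z,Z'')\le2a_1+\delta/8\le N\delta$. So the point $Z'$ at fraction $1/(8N)$ of the geodesic from $Z$ to $Z''$ lies in $B(Z,\delta/8)$. Convexity of $\mathcal L(Y,\cdot)$ yields

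$$
f(Z'')\ge\mathcal L(Y,Z'')\ge\mathcal L(Y,Z)+8N\big(\mathcal L(Y,Z')-\mathcal L(Y,Z)\big)\ge\varphi(Y)-204N\omega .
$$

Minimizing over $Z''$ and undoing the congruence completes the proof. ∎

### 4.2 Local Models

Fix one execution of (S2) and (S3). We work in the frame where $X=I$, and subtract constants so that $F^i(I)=0$. Put $\tau=CN^2r/q$.

**Lemma 3.** *Node $i$ can construct a family $\Phi^i$ of at most $q^{CN^2}$ functions, each specified by $O(N^2(r+\log q))$ bits, and a finite convex function $\tilde F^i$, with the following properties on $B(I,r)$.*

*(a) Both $\max\Phi^i$ and $\tilde F^i$ are within $\tau$ of $F^i$.*

*(b) For each $Z$ in the ball and each $g\in\partial\tilde F^i(Z)$, there are at most $N^2+1$ members of $\Phi^i$ whose maximum is at least $\tilde F^i(Z)+\langle g,\mathrm{Exp}_Z^{-1}(\cdot)\rangle-\tau$.*

*(c) As $Y$ ranges over $K_0$ and $t$ over $\mathbb R$, there are at most $q^{CN^4}$ distinct sets $\{\varphi\in\Phi^i:\varphi(Y)>t\}$.*

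*Proof.* Suppose first that $\delta<40\log q$. Then $r=O(\log q)$, so all eigenvalues on the ball lie between $q^{-C}$ and $q^C$. Take $\tilde F^i=F^i$. Consider the functions

$$
F^i(Z)+\langle g,\mathrm{Exp}_Z^{-1}(\cdot)\rangle,\qquad Z\in B(I,r),\quad g\in\partial F^i(Z).
$$

On the ball, their values are $q^{O(1)}$-Lipschitz in the parameters $F^i(Z)$, $Z$ and $g$. Rounding each entry to $O(\log q)$ bits therefore changes these values by at most $1/q$. Let $\Phi^i$ be the rounded family. Properties (a) and (b) are immediate. Property (c) holds because $|K_0|\le q^{CN^2}$.

Suppose now that $\delta\ge40\log q$, so that $r=\delta/16$. Any two points of the ball are within $\delta/8$ of each other. Apply Lemma 2 at every point of the ball. The supremum of the resulting functions is within $204q^{-7}$ of $F^i$.

We round these functions in two steps.

- Round each $y_j$ toward zero to a multiple of $1/q$. The $j$-th logarithm in (3) is at most $2jr$ in absolute value, so the error is at most $2N^2r/q$.
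- Round $\varphi_0$ and the entries of $V$ to $O(r+\log q)$ bits. Since $\|V^{\pm1}\|\le e^{r/2}$ and $\|Y^{\pm1}\|\le e^r$, the additional error can be made at most $1/q$.

We now have a finite family of convex functions, whose size still depends on $r$. For each member, the function

$$
p_\varphi=e^{q\varphi(Y)}\det(Y^{-1})^q
$$

is a polynomial of degree at most $3Nq$ in the entries of $Y^{-1}$. It is positive on $\mathcal P_N$. These polynomials span a space of dimension $k\le(3Nq+1)^{N^2}\le q^{4N^2}$.

Choose $k$ of them that maximize the absolute determinant in a fixed basis of this space, and let $\Phi^i$ be the corresponding functions. By Cramer's rule, every $p_\varphi$ is a combination of the chosen polynomials with coefficients in $[-1,1]$. Positivity then gives

$$
\varphi\le\max\Phi^i+\frac{\log k}{q}\le\max\Phi^i+\frac{2N^2r}{q}.
$$

Set $\tilde F^i=\max\Phi^i$. This proves (a). Property (b) follows from Carathéodory's theorem, applied to the active gradients, and from convexity of the members of $\Phi^i$.

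For (c), we use the sign pattern bound [23]: $u$ real polynomials of degree at most $v$ in $m$ variables have at most $(Cuv)^m$ sign patterns. The ordering of the numbers $\varphi(Y)$ is determined by the signs of the differences $p_\varphi-p_{\varphi'}$. Hence there are at most $q^{CN^4}$ orderings, and each gives at most $|\Phi^i|+1$ sets. ∎

**Lemma 4.** *Step (S3) can be carried out deterministically in either of two ways:*

*(a) in $2\Delta$ rounds, with $nq^{CN^2}$ matrices per message;*

*(b) in $O(\Delta n^3N^{10}\log^2q)$ rounds, with one matrix per message.*

*Proof.* Fix a root node and a shortest-path tree. Since $r\le R$, each member of $\Phi^i$ has the length of one matrix.

(a) Send all the families to the root. It minimizes $n^{-1}\sum_i\max\Phi^i$ over $K_0$ and broadcasts the minimizer. The error is at most $2\tau+1/q\le\epsilon r/16$.

(b) Put $h=n(N^2+1)$, $\mu=\epsilon/(64Nr)$ and $Q(Y)=\mu\,d^2(I,Y)$. On $K$, the function $Q$ is at most $\epsilon r/64$ and is $1$-Lipschitz for $d_\infty$. Each node keeps weights on $\Phi^i$, initially equal to one. A *pass* consists of three operations.

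1. Node $i$ sends the root a nonempty subset $\Psi^i\subset\Phi^i$ such that, for every $Y\in K_0$, the members with $\varphi(Y)>\max\Psi^i(Y)$ carry at most a fraction $1/(2h)$ of its weight.
2. The root broadcasts a minimizer $Y\in K_0$ of the model $n^{-1}\sum_i\max\Psi^i+Q$.
3. Node $i$ doubles the weight of every member with $\varphi(Y)>\max\Psi^i(Y)$. It also reports $F^i(Y)$ to accuracy $\tau$.

A suitable $\Psi^i$ of size $O(hN^4\log q)$ exists. Indeed, by Lemma 3(c) and a union bound, a weighted random sample of this size has positive probability of meeting every set in that lemma whose relative weight exceeds $1/(2h)$.

Let $Y^*$ minimize $n^{-1}\sum_i\tilde F^i+Q$ on $K$, and let $v^*$ be the minimum. Combine first-order optimality, inequality (2) and Lemma 3(b). This gives subfamilies $\Phi^i_*\subset\Phi^i$, with at most $h$ members in total, such that

$$
\frac1n\sum_i\max\Phi_*^i(Y)+Q(Y)\ge v^*+\mu\,d^2(Y,Y^*)-\tau\qquad(Y\in K). \tag{8}
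$$

After $t$ passes, the total weight at any node is at most $q^{CN^2}e^{t/(2h)}$. If every pass doubles a member of some $\Phi^i_*$, then one member has weight at least $2^{t/h}$. Since $\log2>1/2$, some pass among the first $O(hN^2\log q)$ doubles no such member.

In that pass, the value of the model at its minimizer $Y$ is at least the left side of (8). It is also at most $v^*+C\tau$, by comparison with a net point near $Y^*$. Hence $d^2(Y,Y^*)\le C\tau/\mu$, and

$$
F(Y)\le\min_KF+\frac{\epsilon r}{64}+2\tau+Cr\sqrt{\frac{N^3}{\epsilon q}} .
$$

The root takes $X^+$ to be the point with the smallest reported average, which loses at most another $2\tau$. For large $C_0$, the total error is at most $\epsilon r/16$.

There are $O(nN^4\log q)$ passes, and each transmits $O(n^2N^6\log q)$ matrices. Each matrix travels along at most $\Delta$ edges in succession. ∎

### 4.3 The Number of Rounds

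**Theorem 5.** *Let $N\ge2$, $R\ge1$ and $0<\epsilon\le1/2$. Consider problem (1) with $\mathcal X\subset\mathcal X_R$. The nodes can deterministically agree on a point $X\in\mathcal X$ with*

$$
f(X)-\min_{\mathcal X}f\le2\epsilon LR\sqrt N
$$

*in either of two ways:*

*(a) in $O(\Delta N/\epsilon)$ rounds, with $n(N/\epsilon)^{O(N^2)}$ matrices per message;*

*(b) in $O\big(\Delta n^3N^{11}\epsilon^{-1}\log^2(N/\epsilon)\big)$ rounds, with one matrix per message.*

*For $\mathcal X=\mathcal X_R$, this point is an $\epsilon$-solution.*

*Proof.* We first normalize. Node $i$ acts as $k_i=\max\{1,\lceil L_i/L\rceil\}$ nodes, each holding $f^i/(k_iL\sqrt N)$. There are now at most $2n$ functions, each $1$-Lipschitz for $d_\infty$. Extend each such function $g$ to $\mathcal P_N$ by

$$
X\mapsto\min_{Y\in\mathcal X}\{g(Y)+d_\infty(X,Y)\}.
$$

The extension is convex and $1$-Lipschitz. It suffices to reach error $\epsilon R$ for the normalized average, which we again call $f$. Let $X^*$ minimize it on $\mathcal X$.

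We show that the stage with parameter $\gamma$ reduces the error from at most $2\gamma$ to at most $\gamma$. The initial error is at most $2R$, so this is enough.

By Lemma 1, $f-\gamma/4\le F\le f$. Put $\lambda=r/(2R)\le1/2$. The point at fraction $\lambda$ of the geodesic from $X$ to $X^*$ lies in $K$. Since $\gamma\ge\epsilon R/2$, we have $\epsilon r/16\le\lambda\gamma/4$. Convexity of $F$ therefore gives

$$
F(X^+)-F(X^*)-\frac\gamma4\le(1-\lambda)\Big(F(X)-F(X^*)-\frac\gamma4\Big).
$$

The last bracket is at most $2\gamma$ at the start of the stage. After $\lceil2/\lambda\rceil$ steps, it follows that

$$
f(X)-f(X^*)\le\gamma/2+2e^{-2}\gamma<\gamma .
$$

The stage has $O(NR/\gamma)$ steps, because $r\ge\gamma/(32N)$. Summing the geometric series gives $O(N/\epsilon)$ steps in total. Lemma 4 completes the proof. ∎

**Corollary 6.** *Let $0<\epsilon\le1/2$. On any compact convex $\mathcal X\subset\mathcal P_N$ of diameter $D\ge1$, an $\epsilon$-solution can be found in $O(\Delta N^{3/2}/\epsilon)$ rounds, with messages as in Theorem 5(a) for $R=D$.*

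*On a fixed symmetric space of noncompact type, problem (1) with $D\ge1$ can be solved in $O(\Delta/\epsilon)$ rounds with $n\,\mathrm{poly}(1/\epsilon)$ matrices per message. It can also be solved in $O(\Delta n^3\epsilon^{-1}\log^2(1/\epsilon))$ rounds with one matrix per message. Here the constants and the polynomial depend only on the space.*

*Proof.* For the first statement, move a point of $\mathcal X$ to $I$ by a congruence. Then apply Theorem 5 with $R=D$ and with $\epsilon/(2\sqrt N)$ in place of $\epsilon$.

For the second, the adjoint representation embeds the space as a totally geodesic submanifold of some $\mathcal P_N$. The embedding is isometric after the irreducible factors are rescaled. This rescaling preserves geodesics and changes distances by bounded factors. ∎

## 5 A Matching Lower Bound

We construct two convex sets, each close to a tree, that meet at a single leaf. Finding that leaf will require following a long chain of pointers held alternately by two distant nodes.

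### 5.1 Pointer Chasing

For $1\le j\le T$ and $v\in[b]^{j-1}$, let $\pi_v\in[b]$ be independent and uniform. Alice holds the pointers with $j$ even, and Bob holds those with $j$ odd.

Let $W_A$ be the set of strings $w\in[b]^T$ with $w_j=\pi_{w_1\cdots w_{j-1}}$ for all even $j$. Define $W_B$ in the same way using odd $j$. Then $W_A\cap W_B$ consists of a single string $w^*$.

**Lemma 7.** *Suppose that the players alternately send $k\le T-2$ messages of $M'$ bits each, starting with Alice. Then neither player can guess $w^*$ with probability greater than $1/b+k\sqrt{M'/b}$.*

*Proof.* See Appendix I. ∎

### 5.2 The Hard Instance

Let $N\ge4$ be even and let $\epsilon\le c/N$. Put

$$
\theta=\frac{2\pi}N,\qquad\eta=1000N\epsilon,\qquad T=\Big\lfloor\frac1{100\eta\theta^2}\Big\rfloor,\qquad S=\frac R3,\qquad\ell=\frac S{2T}.
$$

Then $T=\Theta(N/\epsilon)$. For small $c$ we also have $\eta\le1/2$, $T\ge200$ and $T^2\ge1/\epsilon$. We assume, for a large constant $C$, that

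$$
\ell\ge CT^6\log(2b). \tag{9}
$$

Arrange the coordinates $1,\dots,N$ on a cycle whose $k$-th edge joins $k$ to $k+1$. Let $k^+$ be the odd endpoint of this edge and $k^-$ the even one. Put $\rho_k=e_{k^+}-e_{k^-}$ and $E_k=e_{k^+}e_{k^-}^T$, where the $e_l$ are the standard basis vectors. Note that $E_kE_l=0$ for all $k,l$. For $x,z\in\mathbb R^N$, define

$$
u(z)=I+\sum_kz_kE_k,\qquad P(x,z)=u(z)\,e^{\operatorname{diag}x}\,u(z)^T .
$$

The even principal block of $P(x,z)$ and the odd principal block of its inverse are diagonal. Their entries are $e^{x_l}$ and $e^{-x_l}$ respectively. Hence

$$
d(P(x,z),P(x',z'))\ge\|x-x'\|_2/\sqrt2 . \tag{10}
$$

Put $m=\max_k|z_k-z_k'|e^{-\langle\rho_k,x\rangle/2}$. The matrix $G=e^{-\operatorname{diag}x/2}u(z'-z)e^{\operatorname{diag}x/2}$ satisfies $m\le\|G^{\pm1}\|\le1+2m$. Hence

$$
2\log m\le d_\infty(P(x,z),P(x,z'))\le2\log(1+2m). \tag{11}
$$

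The two perfect matchings of the cycle give two nearby directions:

$$
c_k=1+\eta\sin k\theta,\qquad\alpha=\sum_{k\text{ odd}}c_k\rho_k,\qquad\beta=\sum_{k\text{ even}}c_k\rho_k .
$$

Each of them has sup norm at most $3/2$, and its even coordinates sum to $-N/2$. Since $|\alpha_k-\beta_k|=|c_k-c_{k-1}|$, we have

$$
\|\alpha-\beta\|_2=2\eta\sin(\theta/2)\sqrt{N/2}\ge2\eta/\sqrt N. \tag{12}
$$

The number $\langle\rho_k,\alpha\rangle/2$ equals $c_k$ for odd $k$, and $(c_{k-1}+c_{k+1})/2$ for even $k$. It is therefore within $\eta\theta^2/2$ of $c_k$. This gives

$$
|\langle\rho_k,t\alpha\rangle/2-c_kt|\le\ell/100\qquad(0\le t\le S), \tag{13}
$$

and the same holds for $\beta$. Thus (12) involves first differences of $c_k$, while (13) involves second differences. This is the source of the factor $N$.

Finally, put $t_j=S-j\ell$. Encode a string $w$ by

$$
z_k(w)=\sum_{j\le T,\ j\equiv k\ (\mathrm{mod}\ 2)}w_je^{c_kt_j},
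$$

and define

$$
\mathcal T_A=\{P(t\alpha,z(w)):w\in W_A,\ 0\le t\le S\},\qquad
\mathcal T_B=\{P(t\beta,z(w)):w\in W_B,\ 0\le t\le S\}.
$$

Let $\mathcal C_A$ and $\mathcal C_B$ be their closed convex hulls. If $w$ and $w'$ first differ at position $j$, then (9) gives

$$
|z_k(w)-z_k(w')|\ge\tfrac12e^{c_kt_j}\qquad\text{for all }k\equiv j\pmod2. \tag{14}
$$

**Lemma 8.** *Every point of $\mathcal C_A$ is within $d_\infty$-distance $\ell/T$ of $\mathcal T_A$. The same holds for $\mathcal C_B$ and $\mathcal T_B$.*

*Proof.* See Appendix II. ∎

Call $P_w=P(0,z(w))$ the *leaf* of $w$. By (9) and (11), every leaf lies in $\mathcal X_R$. The leaf $P_{w^*}$ belongs to both $\mathcal C_A$ and $\mathcal C_B$.

**Lemma 9.** *If $d(X,\mathcal C_A)+d(X,\mathcal C_B)\le12\epsilon S\sqrt N$, then $P_{w^*}$ is the unique leaf nearest to $X$.*

*Proof.* By Lemma 8 and $T^2\ge1/\epsilon$, there are $w\in W_A$, $w'\in W_B$ and $t,t'\in[0,S]$ such that

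$$
d(X,P(t\alpha,z(w)))+d(X,P(t'\beta,z(w')))\le13\epsilon S\sqrt N .
$$

By (10), $\|t\alpha-t'\beta\|_2\le19\epsilon S\sqrt N$. Summing the even coordinates gives $|t-t'|\le27\epsilon S$. Consequently

$$
\max(t,t')\,\|\alpha-\beta\|_2\le60\epsilon S\sqrt N ,
$$

and (12) yields $t,t'\le0.03S$. So $X$ is within $0.05S\sqrt N$ of both $P_w$ and $P_{w'}$.

It remains to show that distinct leaves $P_v,P_{v'}$ are more than $0.2S\sqrt N$ apart. This will force $w=w'=w^*$ and prove the lemma.

By (14), the entries of $z(v)-z(v')$ on one of the two matchings all have absolute value at least $e^{S/4}/2$. Delete both endpoints of one edge of that matching. The remaining path has a unique perfect matching. Hence $u(z(v)-z(v'))$ has a minor of order $j=N/2-1$ whose absolute value is at least $(e^{S/4}/2)^j$. Thus $s_j(P_{v'},P_v)\ge j(S/2-2)$, and

$$
d(P_v,P_{v'})\ge\sqrt j\,(S/2-2)>0.2S\sqrt N. \qquad ∎
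$$

**Theorem 10.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge4$, $0<\epsilon\le c/N$, $M\ge1$ and $R\ge C(N/\epsilon)^8\log(nM)$. Consider any connected network with $n\ge2$ nodes and diameter $\Delta$. Suppose that a randomized algorithm with $M$-bit messages finds an $\epsilon$-solution of every instance of (1) on $\mathcal X_R$, with probability at least $1/2$. Then it uses at least $c\Delta N/\epsilon$ rounds in the worst case.*

*Proof.* Let $N$ be even. Put $M'=2Tn^2M$ and $b=16T^2M'$. The assumption on $R$ implies (9).

Choose two nodes at distance $\Delta$. Give them the functions $\frac{nL}2d(\cdot,\mathcal C_A)$ and $\frac{nL}2d(\cdot,\mathcal C_B)$, and give all other nodes the zero function. The minimum of $f$ is zero, and $D=6S\sqrt N$. By Lemma 9, any $\epsilon$-solution determines $w^*$.

Suppose that the algorithm uses at most $(T-2)\Delta$ rounds. Fix its random bits so that it succeeds with probability at least $1/2$ over the pointers. Alice and Bob simulate the two chosen nodes.

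Information needs $\Delta$ rounds to travel between these nodes. So everything that one of them sends up to round $t+\Delta$ is determined by its own input and by what the other sent up to round $t$. The players can therefore alternate, with the $k$-th message listing everything that the speaker's node sends up to round $k\Delta$. Each message fits in $M'$ bits.

The recipient of message $T-2$ can compute the output of its node. This contradicts Lemma 7, because $1/b+T\sqrt{M'/b}<1/2$.

For odd $N$, build the two sets in $\mathcal P_{N-1}$ with $2\epsilon$ in place of $\epsilon$, and embed them by $Y\mapsto\operatorname{diag}(Y,1)$. The leading block of an output is at least as close to each set as the output itself. So the same argument applies. ∎

The proof concentrates the Lipschitz constants at two nodes. Suppose instead that all $L_i$ must equal $L$, and that the network has two sets of at least $n/3$ nodes at distance $\Delta'\ge1$. Let each player simulate one of these sets. The same proof then gives $\Omega(\Delta'N/\epsilon)$ rounds.

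Two questions remain open. We do not know whether the optimal dependence on $N$ can be attained with short messages. On general convex domains, a factor $\sqrt N$ separates Corollary 6 from Theorem 10.

## Appendix I: Proof of Lemma 7

Let $p(T,k)$ be the best success probability with $k$ messages, when the first speaker does not hold the root pointer. Since the inputs are random, randomized protocols do no better than deterministic ones. For $T\ge2$, each player lacks one of the first two pointers. Hence $p(T,0)\le1/b$.

Let $k\ge1$. The first speaker's input consists of independent parts $\pi^1,\dots,\pi^b$, one for each subtree of the root. The first message $\mu$ is independent of the root pointer $w_1^*$. Moreover, the mutual informations satisfy $\sum_aI(\pi^a;\mu)\le M'$. By Pinsker's and Jensen's inequalities, the conditional law of $\pi^{w_1^*}$ given $(w_1^*,\mu)$ is, on average, within $\sqrt{M'/b}$ of uniform in total variation.

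Given $(w_1^*,\mu)$, the two players' inputs remain independent. The second player's input in the chosen subtree is still uniform. Each player can privately sample the rest of his or her input from its conditional law. The remaining $k-1$ messages thus form a protocol for depth $T-1$, again opened by the player who lacks the root pointer. Hence

$$
p(T,k)\le p(T-1,k-1)+\sqrt{M'/b},
$$

and induction proves the lemma. ∎

## Appendix II: Proof of Lemma 8

We treat $\mathcal T_A$; exchanging parities gives the statement for $\mathcal T_B$. Put $\Lambda=\log(2b)$. We first bound the convex hull of a single branching, and then glue the local bounds together.

*Step 1: one branching.* Consider a product of hyperbolic upper half-planes, with distance given by the maximum over the factors. We claim that the convex hull of

$$
\mathcal Q=\{(w+\mathrm ie^{c_kt})_k:\ w\in[b],\ |t|\le0.8\ell\}
$$

is within $O(\sqrt{\Lambda\ell})$ of $\mathcal Q$.

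In one half-plane, write $|x|$ for the distance from $\mathrm i$ to $x$. Let $\xi_0,\dots,\xi_b$ be the unit-speed rays from $\mathrm i$ to $\infty,1,\dots,b$. Let $h_p(x)=\lim_{t\to\infty}(d(x,\xi_p(t))-t)$ be their Busemann functions, which are convex.

The closed convex hull $\Omega$ of these rays is a union of triangles with a vertex at $\mathrm i$, and it contains the vertical lines above $1,\dots,b$. Hyperbolic triangles are thin, so every $x\in\Omega$ is within $O(1)$ of $\xi_{p(x)}(|x|)$ for some index $p(x)$.

The angles between the rays are at least $c/b^2$. Hence $d(\xi_p(t),\xi_{p'}(t'))=t+t'-O(\Lambda)$ for $p\ne p'$. It follows that $p(x)$ is unique and locally constant where $|x|>\Lambda_1$, for some $\Lambda_1=O(\Lambda)$. It also follows that

$$
h_p(x)=\begin{cases}-|x|+O(\Lambda),&p=p(x),\\ \phantom{-}|x|+O(\Lambda),&p\ne p(x).\end{cases} \tag{15}
$$

The set $\mathcal Q$ is within Hausdorff distance $O(\Lambda)$ of the star

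$$
\{(\xi_p(c_kt))_k:\ 0\le p\le b,\ 0\le t\le0.8\ell\}.
$$

Put $\nu=\sqrt{\Lambda/\ell}$ and $G_0=C_1\Lambda/\nu$, where $C_1$ is a large constant. On the product of the copies of $\Omega$, define

$$
G_{kl}(x)=(1+\nu)\frac{|x_k|}{c_k}+\frac{h_{p(x_k)}(x_l)}{c_l},\qquad
G=\max\Big\{G_0,\ \max_{k,l:\ |x_k|>\Lambda_1}G_{kl}\Big\}.
$$

Suppose that $\Lambda_1<|x_k|\le2\Lambda_1$. Then $G_{kl}\le|x_l|/c_l+O(\Lambda)$. If $|x_l|/c_l\le G_0/2$, this is less than $G_0$. Otherwise $|x_l|>2\Lambda_1$, and it is less than

$$
G_{lk}\ge|x_l|/c_l+C_1\Lambda/2-O(\Lambda).
$$

So no term attains the maximum near the edge of its domain. Therefore $G$ is locally a maximum of convex functions, and hence convex.

By (15), $G=O(\sqrt{\Lambda\ell})$ on $\mathcal Q$. The same bound then holds on the convex hull of $\mathcal Q$. Likewise $|x_k|/c_k\le0.8\ell+O(\Lambda)$ on the hull.

For a point $x$ of the hull, choose $k$ to maximize $t=|x_k|/c_k$. If $|x_k|\le\Lambda_1$, then $x$ is within $O(\Lambda)$ of the center of the star. Otherwise, (15) and the bound on $G_{kl}$ show that every $x_l$ is within $O(\sqrt{\Lambda\ell})$ of $\xi_{p(x_k)}(c_lt)$. This proves the claim.

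*Step 2: local pieces.* From now on, all distances refer to $d_\infty$. Let $X_{\rm ev}$ denote the even principal block of $X$, and put

$$
H(X)=S+\frac2N\log\det X_{\rm ev}.
$$

This function is convex and $1$-Lipschitz, and $H(P(t\alpha,z))=S-t$.

For $0\le j\le2T$, consider the points $P(t\alpha,z(w))$ of $\mathcal T_A$ with $|t-t_j|\le0.8\ell$. Divide them into *pieces of level $j$* according to the digits of $w$ that precede position $j$.

Distinct pieces of one level are at least $0.06\ell$ apart. Indeed, for equal values of $t$, the estimates (11), (13) and (14) give a distance of at least $0.17\ell$. For values $t$ and $t'$, the distance is then at least $\max\{|t-t'|,\ 0.17\ell-\frac32|t-t'|\}$.

Now delete from $z(w)$ all digits after position $j$. By (11) and (13), this moves a point of a piece of level $j$ by at most $2\log(1+4be^{-0.09\ell})\le1/2$. After this deletion there are two cases.

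- If $j$ is even or $j>T$, the piece becomes a single geodesic segment. This uses the fact that Alice's pointer determines $w_j$ for even $j\in[T]$.
- If $j\le T$ is odd, apply the congruence that removes the earlier digits. The piece then consists of block diagonal matrices, with $2\times2$ blocks of determinant one on the odd edges. These matrices form a totally geodesic product of hyperbolic planes, on which $d_\infty$ is the maximum of the factor distances. Block $k$ corresponds to the point $w_je^{c_kt_j}+\mathrm ie^{c_kt}$. After dilating each factor, the piece becomes $\mathcal Q$.

By Step 1, every piece is within Hausdorff distance $E$ of a compact convex set, where $1\le E=O(\sqrt{\Lambda\ell})$. By (9), we have $41T^2E\le\ell/T$.

*Step 3: gluing.* Put $g=d_\infty(\cdot,\mathcal T_A)$ and $U=\{g<\ell/100\}$. Let $X\in U$, and let $0\le j\le2T$ satisfy $|H(X)-j\ell|<0.75\ell$. All points of $\mathcal T_A$ within $\ell/100$ of $X$ belong to a single piece of level $j$, and this piece is locally constant in $X$. Let $g_j(X)$ be the distance from $X$ to the corresponding convex set. Then $g_j$ is locally convex, and $|g_j-g|\le E$.

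With $\kappa=9E/\ell^2$, define on $U$

$$
\Gamma=\max_{j:\ |H-j\ell|<0.75\ell}\big\{g_j+\kappa(2j\ell H-j^2\ell^2)\big\}.
$$

Each term is locally convex. Each is also within $E$ of $g+\kappa H^2-\kappa(H-j\ell)^2$. At every point of $U$, some index satisfies $|H-j\ell|\le\ell/2$. Since $0.24\kappa\ell^2>2E$, its term strictly exceeds every term with $|H-j\ell|\ge0.7\ell$. Thus $\Gamma$ is continuous and locally convex on $U$, and

$$
g-4E\le\Gamma\le g+E+\kappa H^2 .
$$

Let $\mathcal K=\{X\in U:\Gamma(X)\le37T^2E\}$. On $\mathcal K$ we have $g\le41T^2E\le\ell/T<\ell/100$, so $\mathcal K$ is compact.

The set $\mathcal K$ contains $\mathcal T_A$. It also contains the geodesics between the points $P(S\alpha,z(w))$, $w\in W_A$, which are within distance one of each other. So $\mathcal T_A$ lies in a single path component of $\mathcal K$.

This component is convex. To see this, let $Y_s$, $0\le s\le1$, be a path in $\mathcal K$. The set of $s$ for which the geodesic from $Y_0$ to $Y_s$ lies in $\mathcal K$ is closed and contains $0$. It is also open, because nearby geodesics lie in $U$, where $\Gamma$ is convex along them. Hence it contains $1$.

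It follows that $\mathcal C_A\subset\mathcal K\subset\{g\le\ell/T\}$. ∎
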